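\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Regularization Threshold for the Flexible ADMM,\\ With or Without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The flexible ADMM (F-ADMM) of Robinson and Tappenden updates $n$ blocks of variables in Gauss-Seidel order and regularizes each subproblem. They proved that it converges for strongly convex objectives when the regularization is large enough. We prove the same conclusion under an explicit condition that is strictly weaker. Our condition also applies with no strong convexity, provided that the blocks with Lipschitz gradients span the range of the constraint matrix. Any penalty parameter $\rho>0$ and any dual step $\gamma\in(0,2)$ may be used.

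We then show that the condition is asymptotically optimal. If $\mu\ge0$ is the convexity modulus, $L\le\infty$ is the Lipschitz constant and $\tau$ is the size of the regularization, then for large $\tau$ the boundary between guaranteed convergence and possible divergence is
\[
\frac{\mu\tau}{\gamma}+\frac{\rho\sigma^2\tau^2}{L}=\frac{\rho^2\kappa^2}{4},
\]
where $\sigma$ and $\kappa$ are explicit constants of the constraint matrix. The matching counterexamples exist for every indecomposable constraint matrix, once the variables are allowed enough columns.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\underset{x_1,\dots,x_n}{\text{minimize}}\quad f(x):=\sum_{i=1}^nf_i(x_i)\qquad\text{subject to}\quad Ax:=\sum_{i=1}^nA_ix_i=b,
\end{equation}
with closed proper convex functions $f_i:\R^{N_i}\to\R\cup\{\infty\}$ and a nonzero matrix $A=[A_1,\dots,A_n]\in\R^{m\times N}$. Its augmented Lagrangian is
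\[
\mathcal L_\rho(x;y)=f(x)-\ip{y}{Ax-b}+\tfrac\rho2\|Ax-b\|^2 .
\]
We split $A^TA=D+U+U^T$, where $D$ is block diagonal and $U$ is strictly block upper triangular, and we set $K:=\frac12(U-U^T)$. Vector norms are Euclidean and operator norms are spectral.

\subsection{Relevant Previous Work}

For $n\ge3$, the direct Gauss-Seidel extension of the Alternating Direction Method of Multipliers (ADMM) can diverge \cite{CHYY}, even if the last constraint matrix is the identity \cite{XW}. We recall the convergence results closest to ours.

\subsubsection*{The Flexible ADMM (F-ADMM)}
Robinson and Tappenden \cite{RT} add a regularization matrix $P_i$ to the $i$th subproblem. Their main theorem says that the iterates converge to a KKT point, for all $\rho>0$ and $\gamma\in(0,2)$, if a KKT point exists, every $f_i$ is $\mu$-strongly convex, and
\begin{equation}\label{old}
P_i\succ\frac{\rho^2\|U\|^2}{2\mu}I,\qquad i=1,\dots,n.
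\end{equation}
They leave the convex case open, apart from a variant with two groups of blocks. Xu \cite{Xu} reports numerically that, without strong convexity, the regularization needed grows as $A$ approaches a singular matrix.

\subsubsection*{ADMM with Strongly Convex Blocks}
Unregularized ADMM converges for small $\rho$ if all blocks are strongly convex \cite{HY}. Under rank conditions, $n-2$ strongly convex blocks suffice \cite{TY}. For $n=3$ with $f_2$ strongly convex, Li, Sun and Toh \cite{LST} allow any $\rho$ and any $\gamma<(1+\sqrt5)/2$ by adding sufficiently large proximal terms.

\subsubsection*{ADMM without Strong Convexity}
Hong and Luo \cite{HL} use error bounds and a small, problem-dependent dual step. Lin, Ma and Zhang \cite{LMZ} keep $\gamma=1$. They assume that $A_n=I$, that $\nabla f_n$ is $L$-Lipschitz and that $\rho>\sqrt2L$, together with coercivity and the Kurdyka-\L ojasiewicz property. The nonconvex analysis in \cite{WYZ} similarly needs a smooth last block and a large penalty parameter.

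\subsection{Our Main Contributions}
\begin{enumerate}
\item We prove that F-ADMM converges to a KKT point under a condition that uses strong convexity and smoothness jointly (Theorem~\ref{main}). This contains the theorem of \cite{RT} (Corollary~\ref{strong}).
\item The case $\mu=0$ is included when the smooth blocks span the range of $A$. These blocks may occur anywhere in the sweep, and the other blocks are arbitrary convex functions. For fixed $\rho$ and $\gamma$, regularization of order $\sqrt L$ suffices. We assume no error bound, coercivity or Kurdyka-\L ojasiewicz property.
\item We prove a matching lower bound (Theorem~\ref{sharp}). The least regularization that guarantees convergence is asymptotic to $\gamma\rho^2\kappa^2/(4\mu)$ without smoothness, and to $\kappa\sqrt{\rho L}/(2\sigma)$ without strong convexity. To our knowledge, this threshold was not previously known in either regime.
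\end{enumerate}
Our results do not contain those of \cite{LST,TY}, which allow two merely convex blocks with no smoothness at all.

The convergence proof uses a multiplier of Zames-Falb type \cite{ZF}. Such multipliers were brought to optimization by Lessard, Recht and Packard \cite{LRP}, whose framework was applied to two-block ADMM in \cite{Nish}. Our multiplier compares each iterate with an exponential average of its predecessors. Zhang and Luo \cite{ZL} use such an average inside their algorithm, whereas here it appears only in the proof.

\subsection{Paper Outline}
Section~\ref{conv} states the algorithm and proves convergence. Section~\ref{thr} determines the threshold and gives some special cases.

\section{F-ADMM Under Weaker Assumptions}\label{conv}

Fix a set $\I\subseteq\{1,\dots,n\}$ such that the matrices $A_i$, $i\in\I$, together span $\range A$. The full index set always qualifies. Let $J$ be the orthogonal projector of $\R^N$ onto the blocks in $\I$, and let
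\[
\sigma:=\min\{\|JA^Ty\|: y\in\range A,\ \|y\|=1\}>0 .
\]

\begin{assumption}\label{A1}
There is a KKT point, that is, a pair $(x^*,y^*)$ with $Ax^*=b$ and $A^Ty^*\in\partial f(x^*)$.
\end{assumption}

\begin{assumption}\label{A2}
For some $0\le\mu<L\le\infty$, every $f_i-\frac\mu2\|\cdot\|^2$ is convex and, if $L<\infty$, every $f_i$ with $i\in\I$ is finite and has an $L$-Lipschitz gradient.
\end{assumption}

The setting of \cite{RT} is $\mu>0$ and $L=\infty$. We use the convention $1/\infty=0$.

\subsection{The Algorithm}

Let $\rho>0$ and $\gamma\in(0,2)$, and let $P=\mathrm{diag}(P_1,\dots,P_n)$ be symmetric. Write $\|z\|_S^2=z^*Sz$ for symmetric $S$. From any $(x^0,y^0)$, F-ADMM computes, for $k\ge1$,
\begin{align*}
x_i^k&=\arg\min_{x_i}\ \mathcal L_\rho(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^{k-1},\dots,x_n^{k-1};y^{k-1})+\tfrac12\|x_i-x_i^{k-1}\|_{P_i}^2,\quad i=1,\dots,n,\\
y^k&=y^{k-1}-\gamma\rho(Ax^k-b).
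\end{align*}
The optimality conditions of the $n$ subproblems combine to
\begin{equation}\label{opt}
A^Ty^{k-1}-\rho A^T(Ax^k-b)-(P-\rho U)(x^k-x^{k-1})\in\partial f(x^k).
\end{equation}
To state our condition on $P$, define
\[
R:=P+\frac\rho2D+\frac\mu2I-\frac{\gamma\rho}4A^TA,\qquad
M:=R-\rho K=P-\rho U+\frac\mu2I+\frac{(2-\gamma)\rho}{4}A^TA,
\]
and, for $z\in\C^N$,
\[
a(z):=\rho\|Az\|^2,\qquad r(z):=z^*Rz,\qquad c(z):=\rho\im z^*Uz .
\]
Then $z^*Mz=r(z)-\ii c(z)$.

\begin{assumption}\label{A3}
We have $R\succ0$, and there is a $\theta\in(0,1-\gamma/2)$ such that every unit vector $z\in\C^N$ satisfies
\begin{equation}\label{cond}
\frac{(\mu+\theta a(z))\,r(z)}{\gamma}+\frac{\rho\sigma^2r(z)^2}{L_\theta}>\frac{c(z)^2}{4(1-\theta)^3},
\end{equation}
where
\[
L_\theta:=\max\Big\{L,\ \frac4{\theta^2}\Big(\mu+\rho\sigma^2+\frac{\|M\|^2}{\lambda_{\min}(R)}\Big)\Big\}.
\]
\end{assumption}

It is enough to check \eqref{cond} with $a$, $r$, $c$ replaced by $0$, $\lambda_{\min}(R)$, $\rho\|K\|$. The diagonal blocks of $R$ are positive definite, so $P_i+\rho A_i^TA_i+\mu I\succ0$ and each subproblem has a unique solution.

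\subsection{Convergence}

Assumptions \ref{A1}--\ref{A3} are in force through Theorem~\ref{main}. The letters $C$ and $\eta$ denote positive constants that may change from line to line and do not depend on iteration indices.

With $\zeta$ standing for a delay of one iteration, the linear part of F-ADMM is described by
\begin{equation}\label{T}
T(\zeta):=\mu I+\rho\Big(1+\frac{\gamma\zeta}{1-\zeta}\Big)A^TA+(1-\zeta)(P-\rho U)=\rho\chi(\zeta)A^TA+T_0(\zeta),
\end{equation}
where
\[
\chi(\zeta):=\frac{2-\gamma}4(1+\zeta)+\frac\gamma2\,\frac{1+\zeta}{1-\zeta},\qquad T_0(\zeta):=\frac{1+\zeta}2\mu I+(1-\zeta)M .
\]
The variable $s:=2(1-\zeta)/(1+\zeta)$ maps the unit disc to the right half-plane. It satisfies $1-\zeta=s/(1+s/2)$ and
\begin{equation}\label{cayley}
(1+s/2)\,T=\mu I+\rho(1+\gamma/s)A^TA+sM .
\end{equation}
On the unit circle we have $s=\ii\omega$ with $\omega$ real, and therefore
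\begin{equation}\label{form}
(1+\ii\omega/2)\,z^*Tz=\mu\|z\|^2+a(z)+\omega c(z)+\ii\big(\omega r(z)-\gamma a(z)/\omega\big).
\end{equation}

Next we choose the multiplier. Put
\[
\Lambda:=\frac J{L_\theta},\qquad\gamma_1:=\frac\gamma{1-\theta}<2,\qquad\hat\alpha:=\frac{(1-\theta)\gamma\rho\sigma^2}{L_\theta}<1,
\]
let $\alpha\in[0,1)$ solve $\alpha+\alpha^2/\gamma_1=\hat\alpha$, and define
\[
B(\zeta):=\frac1{\gamma_1}+\frac1{s+\alpha}=\sum_{j\ge0}B_j\zeta^j .
\]
Its coefficients are $B_0=\frac1{\gamma_1}+\frac1{2+\alpha}$ and $B_j=\frac4{(2+\alpha)^2}\big(\frac{2-\alpha}{2+\alpha}\big)^{j-1}$ for $j\ge1$. They are positive and nonincreasing.

We call a real rational matrix function \emph{stable} if it has no pole in the closed unit disc. Set
\[
H:=(I+\Lambda T)^{-1},\qquad Z:=\frac{TH}{(1-\zeta)B}.
\]
The following lemma is the only place where \eqref{cond} is used.

\begin{lemma}\label{freq}
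The function $H$ is stable, and
\[
Z=\frac{1+\zeta}{2(1-\zeta)}W+Z_0,
\]
where $W$ is a symmetric positive semidefinite matrix, $Z_0$ is stable, and $\re v^*Z_0(\zeta)v\ge\eta\|v\|^2$ for $|\zeta|=1$ and $v\in\C^N$. If $L<\infty$, then $AH(1)=0$. If in addition $\mu=0$, then $G:=B(1)W$ vanishes on $\ker A$ and satisfies $G\Lambda A^T=A^T$.
\end{lemma}

\begin{proof}
We first locate the poles. If $L=\infty$, then $H=I$, and $(1-\zeta)B=\frac{1-\zeta}{\gamma_1}+\frac{1+\zeta}2$ has positive real part on the closed disc. The decomposition then holds with $W=\gamma\rho A^TA$.

Let $L<\infty$. Then $\alpha>0$, so $B$ and $1/B$ are stable. Suppose that $|\zeta|\le1$, $\zeta\ne1$, and $(I+\Lambda T)z=0$ for a unit vector $z$. Then $z=Jz$ and $z^*Tz=-L_\theta\le-4\|M\|$. This is impossible, because $\re\chi\ge0$ and \eqref{T} give $\re z^*Tz\ge-2\|M\|$.

Near $\zeta=1$, write $(I+\Lambda T)z=v$ as the square system
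\[
z+\Lambda(T_0z+A^Ty)=v,\qquad\rho Az=y/\chi
\]
in the unknowns $z$ and $y\in\range A$. Its coefficients are analytic at $\zeta=1$. There it reads $z+\Lambda g=v$ and $Az=0$, with $g:=\mu z+A^Ty$. Solutions for two right-hand sides $v$ and $v'$ thus satisfy
\begin{equation}\label{sym}
g^*v'=\mu z^*z'+g^*\Lambda g'.
\end{equation}
If $v=0$, then \eqref{sym} gives $\Lambda g=0$, hence $z=0$, and hence $y=0$ because $\sigma>0$. So the system is nonsingular at $\zeta=1$. It follows that $H$ and $TH$ are stable, that $AH(1)=0$, and that $(TH)(1)v=g$. By \eqref{sym}, $W:=(TH)(1)/B(1)$ is symmetric and positive semidefinite. For $\mu=0$ we have shown that $G(z+\Lambda A^Ty)=A^Ty$ whenever $Az=0$, which is the last assertion.

It remains to prove the inequality, for finite or infinite $L$. By continuity we may take $s=\ii\omega$ with $\omega\ne0$, and then $\re v^*Z_0v=\re v^*Zv$. By scaling, let $v=(I+\Lambda T)z$ with $\|z\|=1$. We have $v^*THv=z^*Tz+\|Tz\|_\Lambda^2$ and
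\[
\frac1{sB}=\frac{\gamma_1^2}{\omega^2+(\alpha+\gamma_1)^2}\Big(1-\ii\Big(\frac\omega{\gamma_1}+\frac{\hat\alpha}\omega\Big)\Big).
\]
Hence \eqref{form} gives $\re v^*Zv=\gamma_1^2Q/(\omega^2+(\alpha+\gamma_1)^2)$, where
\[
Q=\mu+\theta a+\hat\alpha r+\omega c+\frac{\omega^2r}{\gamma_1}-\frac{\gamma\hat\alpha a}{\omega^2}
+\Big(1+\frac{\hat\alpha}2+\frac{\omega^2}{2\gamma_1}\Big)\|Tz\|_\Lambda^2 .
\]
Apply the inequality $\|p+p'\|^2\ge(1-\theta)\|p\|^2-\frac{1-\theta}\theta\|p'\|^2$ to \eqref{cayley}. The definitions of $\sigma$ and $L_\theta$ yield
\[
\Big(1+\frac{\omega^2}4\Big)\|Tz\|_\Lambda^2
\ge\frac{\gamma\hat\alpha a}{\omega^2}-\frac{2(1-\theta)}{\theta L_\theta}\big(\mu^2+\omega^2\|M\|^2\big)
\ge\frac{\gamma\hat\alpha a}{\omega^2}-\theta\mu-\frac{\theta\omega^2r}{\gamma_1}.
\]
Consequently
\[
Q\ge\Big[(1-\theta)\Big(\mu+\theta a+\frac{\gamma\rho\sigma^2r}{L_\theta}\Big)+c\,\omega+\frac{(1-\theta)^2r}\gamma\,\omega^2\Big]
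+\Big(\frac{\hat\alpha}2+\frac{2-\gamma_1}{4\gamma_1}\omega^2\Big)\|Tz\|_\Lambda^2 .
\]
Condition \eqref{cond} says exactly that the quadratic in square brackets has negative discriminant. By compactness of the unit sphere, that quadratic is at least $\eta(1+\omega^2)$. Since $\hat\alpha>0$ whenever $\Lambda\ne0$, we get $Q\ge\eta(1+\omega^2)(1+\|Tz\|_\Lambda^2)$. Finally $\|v\|^2\le C(1+\|Tz\|_\Lambda^2)$, and the inequality follows.
\end{proof}

We now turn to the iterates. Choose a KKT point with $y^0-y^*\in\range A$; this is possible because any element of $\ker A^T$ may be added to $y^*$. For $k\ge0$ let $e^k:=x^k-x^*$ and $w^k:=y^k-y^*$. Choose $e^{-1}$ with $w^0=-\gamma\rho A(e^{-1}+e^0)$, and put $e^k:=0$ for $k\le-2$. Then
\[
w^k=-\gamma\rho A\sum_{j\le k}e^j\qquad(k\ge0).
\]
A power series $S=\sum_jS_j\zeta^j$ acts on such sequences by $(Se)^k=\sum_jS_je^{k-j}$. Define the sequences
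\[
h:=-Te,\qquad v:=e-\Lambda h,\qquad u:=(1-\zeta)Bv,
\]
so that $e=Hv$ and $h=-Zu$. The function
\[
F(e):=f(x^*+e)-f(x^*)-\ip{A^Ty^*}{e}-\tfrac\mu2\|e\|^2
\]
is convex, with $F(0)=0$ and $0\in\partial F(0)$. By \eqref{opt}, $h^k\in\partial F(e^k)$ for $k\ge1$.

Recall that a convex function $\phi$ with $L$-Lipschitz gradient satisfies $\phi(p')\ge\phi(p)+\ip{\nabla\phi(p)}{p'-p}+\frac1{2L}\|\nabla\phi(p')-\nabla\phi(p)\|^2$ \cite[Theorem~2.1.5]{Nes}. Using this on the blocks in $\I$, and convexity on the others, we obtain
\begin{equation}\label{interp}
F(p')\ge F(p)+\ip g{p'-p}+\tfrac12\|g'-g\|_\Lambda^2\qquad\text{for }g\in\partial F(p),\ g'\in\partial F(p').
\end{equation}
Let $\Phi^k:=F(e^k)-\frac12\|h^k\|_\Lambda^2$ for $k\ge1$, and $\Phi^k:=0$ for $k\le0$. Then \eqref{interp} gives
\begin{equation}\label{cyc}
\ip{h^k}{v^k}\ge\Phi^k\ge0,\qquad\ip{h^k}{v^k-v^j}\ge\Phi^k-\Phi^j\qquad(k\ge1,\ j\notin\{-1,0\}).
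\end{equation}

Fix $\beta\in(0,1)$ so that the finitely many stable functions used below have Taylor coefficients $O(\beta^{2j})$. For $k\in\mathbf Z$ put
\[
V_k:=(B\Phi)^k+\tfrac12\|(Bv)^k\|_W^2\ge0,\qquad\epsilon_k:=\beta^k+\sum_{l\le k}\beta^{k-l}\|u^l\|^2 .
\]
Then $\epsilon_k=\beta\epsilon_{k-1}+\|u^k\|^2$. By the Cauchy-Schwarz inequality, $\|(Su)^k\|^2\le C\epsilon_k$ for each of those stable functions $S$. The quantity $V_k$ plays the role that the distance to a solution plays in \cite{RT}.

\begin{theorem}\label{descent}
For all $1\le k\le j$,
\[
V_k-V_j\ge\eta\sum_{l=k}^j\epsilon_l-C\epsilon_k .
\]
In particular, $\sum_{k\ge1}\epsilon_k<\infty$.
\end{theorem}

\begin{proof}
With $B_\infty:=\lim_iB_i$, we have
\[
(1-\zeta)B=B_\infty+\sum_{i\ge1}(B_{i-1}-B_i)(1-\zeta^i).
\]
This function is stable and all the weights are nonnegative. Add the inequalities \eqref{cyc} with these weights. The two excluded indices carry weight $O(\beta^{2l})$, so
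\[
\ip{h^l}{u^l}\ge(B\Phi)^l-(B\Phi)^{l-1}-C\beta^{2l}\|h^l\|\qquad(l\ge1).
\]
On the other hand, $h=-Zu$ and Lemma~\ref{freq} give
\[
-\ip{h^l}{u^l}=\tfrac12\|(Bv)^l\|_W^2-\tfrac12\|(Bv)^{l-1}\|_W^2+\ip{u^l}{(Z_0u)^l}.
\]
The Taylor coefficients of $Z$ are bounded, so $\|h^l\|\le C\sum_{i\le l}\|u^i\|\le C\beta^{-l/2}\sqrt{\epsilon_l}$. Therefore
\begin{equation}\label{step}
V_{l-1}-V_l\ge\ip{u^l}{(Z_0u)^l}-C\beta^l\sqrt{\epsilon_l}.
\end{equation}

Let $S=\sum_{l=k}^j\epsilon_l$ and $X=\sum_{l=k+1}^j\|u^l\|^2$. The recursion for $\epsilon_l$ shows that $(1-\beta)S-\epsilon_k\le X\le S$. Sum \eqref{step} over $k<l\le j$, and split the input of $Z_0$ at time $k$. The inputs with indices in $(k,j]$ contribute at least $\eta X$, by Parseval's identity and Lemma~\ref{freq}. The earlier inputs add to $(Z_0u)^l$ a vector of norm at most $C\beta^{l-k}\sqrt{\epsilon_k}$. Since $\beta^k\le\sqrt{\epsilon_k}$, we obtain
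\[
V_k-V_j\ge\eta X-C\sqrt{\epsilon_kS}.
\]
Young's inequality gives the first claim. The second follows because $V_j\ge0$.
\end{proof}

When $\mu=0$ the solution need not be unique, and we need a geometric fact to conclude that the whole sequence converges. It is related to the rectifiability of self-contracted curves \cite{MP,DDDL}, which corresponds to a symmetric matrix and no errors.

\begin{lemma}\label{geom}
Let $M+M^T\succ0$. Let $(e^k)_{k\ge0}$ be a sequence in $\R^N$ with steps $d^k=e^k-e^{k-1}$, and let $(\epsilon_k)_{k\ge1}$ be summable with $\epsilon_k\ge\|d^k\|^2$. If
\[
\ip{Md^k}{p-e^k}\ge-\epsilon_k\qquad\text{for all }k\ge1\text{ and }p\in\{0\}\cup\{e^j:j\ge k\},
\]
then $(e^k)$ converges.
\end{lemma}

\begin{proof}
The notation in this proof is local. Write $[x,y]=\ip{Mx}y$. A \emph{path} is a finite sequence $x^0,\dots,x^l$, with steps $d^k$ and errors $\epsilon_k\ge\|d^k\|^2$, such that $[d^k,x^j-x^k]\ge-\epsilon_k$ for $j\ge k$. A \emph{target} of the path is a point $p$ with $[d^k,p-x^k]\ge-\epsilon_k$ for all $k$. The targets form a closed convex set, and the points that follow a subpath are targets of that subpath. Let $\Delta$ be the diameter of the path, and put
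\[
E=\sum_k\epsilon_k,\qquad\Sigma=\sum_k[d^k,x^l-x^k].
\]
We prove three statements for paths and targets that lie in a subspace of dimension $\nu$, with constants independent of the subspace.
\begin{enumerate}
\item[(a)] There is a $C_0$ such that $\Sigma\le C(\Delta^2+E)$ whenever some target is at distance at least $C_0\Delta$ from $x^l$.
\item[(b)] For each $\varrho>0$ there is a $\varrho'>0$ with this property: if a path lies in the unit ball, has $E\le\varrho'$, and has each of its points within $\varrho'$ of a target, then $\Delta<\varrho$.
\item[(c)] Every path satisfies $\Sigma\le C(\Delta^2+E)$.
\end{enumerate}
Statement (c) is trivial for $\nu=0$. Assume that it holds in dimension $\nu-1$.

\emph{Proof of (a).} We may assume $\Delta>0$. Write the target as $x^l+\lambda g$ with $\|g\|=1$ and $\lambda\ge C_0\Delta$. Then $\lambda[d^k,g]\ge-([d^k,x^l-x^k]+\epsilon_k)$. The terms in parentheses are nonnegative and sum to $\Sigma+E$, so
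\[
\sum_k|[d^k,g]|\le C\Delta+2(\Sigma+E)/\lambda .
\]
The projection $\Pi x=x-[x,g]\,g/[g,g]$ lowers the dimension by one and satisfies
\[
[\Pi x,\Pi y]=[x,y]-[x,g][g,y]/[g,g].
\]
Hence $(\Pi x^k)$ is a path with errors $C\epsilon_k+C\Delta|[d^k,g]|$, and its value of $\Sigma$ differs from the original one by at most $C\Delta\sum_k|[d^k,g]|$. The induction hypothesis gives $\Sigma\le C(\Delta^2+E)+C(\Delta/\lambda)(\Sigma+E)$. Taking $C_0=2C$ proves (a).

\emph{Proof of (b).} Suppose that there is a sequence of such paths with $\varrho'\to0$ and $\Delta\ge\varrho$. Along a subsequence, their sets of targets of norm at most $2$ converge in Hausdorff distance to a compact convex set $\Omega$ of diameter at least $\varrho$. For each path let $t^2$ be $\varrho'$ plus this Hausdorff distance, so that $t\to0$. All steps have length at most $t$.

Cut each path whenever its distance from the previous cut point first reaches $t$, and call the cut points $\bar x^0=x^0,\bar x^1,\dots$. For small $t$ there are at least $\varrho/(5t)$ complete pieces. Each has diameter at most $3t$ and total error at most $t^2$, so (a) applies to it. Summing the target inequalities over a piece and subtracting its value of $\Sigma$ gives
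\[
[\bar x^i-\bar x^{i-1},p-\bar x^i]\ge-Ct^2\qquad(p\in\Omega).
\]
Let $\phi_t$ be the piecewise linear curve on $[0,\varrho/5]$ with $\phi_t(it)=\bar x^i$. It stays within $t^2$ of $\Omega$, and almost everywhere
\begin{equation}\label{poly}
1\le\|\dot\phi_t\|\le2,\qquad[\dot\phi_t,p-\phi_t]\ge-Ct\quad(p\in\Omega).
\end{equation}
A subsequence converges uniformly, with weakly convergent derivatives, to a Lipschitz curve $\phi$ in $\Omega$. Using a countable dense set of points $p$, we see that at almost every time $[\dot\phi,p-\phi]\ge0$ for all $p\in\Omega$. Letting $p$ be the value of $\phi$ at a slightly earlier time gives $[\dot\phi,\dot\phi]\le0$. So $\phi$ is constant.

Now let $p_0$ be in the relative interior of $\Omega$. The vector $\dot\phi_t$ is within $2t$ of its orthogonal projection $g_t$ onto the linear span of $\Omega-p_0$. For a small fixed $\lambda>0$ we may take $p=p_0-\lambda g_t$ in \eqref{poly}. This gives $[\dot\phi_t,p_0-\phi_t]\ge\eta-Ct$. The left side tends weakly to zero, a contradiction.

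\emph{Proof of (c).} By translation and scaling, assume $x^0=0$ and $\Delta=1$. Let $l'$ be the first index for which the tail $x^{l'},\dots,x^l$ has diameter at most $1/2$, and let $E'=\sum_{k\le l'}\epsilon_k$. Cut $x^0,\dots,x^{l'}$ as above, with $\varrho=1/(8C_0)$ in place of $t$.

A piece with its last step removed has diameter at most $2\varrho$, and some later point is more than $1/4$ away from its end. By (a), each piece therefore contributes to $\Sigma$ at most $C$ times one plus its total error. By (b), each complete piece either has total error above $\varrho'$ or contains a point farther than $\varrho'$ from all later pieces. Such points are $\varrho'$-separated in the unit ball, so there are at most $C(1+E')$ pieces. Undoing the scaling, the steps up to $l'$ contribute at most $C(\Delta^2+E')$. Repeating the argument on the tail and summing a geometric series proves (c). This completes the induction.

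We now apply (b) with $\nu=N$. Suppose that $(e^k)$ is unbounded. If $g$ is a limit of $e^j/\|e^j\|$ along indices with $\|e^j\|\to\infty$, then $[d^k,g]\ge0$ for all $k$. As $0$ is a target of the whole sequence, so is every nonnegative multiple of $g$. Hence the distance from $e^j$ to the targets is $o(\|e^j\|)$ as $\|e^j\|\to\infty$. Choose $l$ with $\|e^l\|=\max_{j\le l}\|e^j\|$ large. The path $e^0,\dots,e^l$, divided by $\|e^l\|$, contradicts (b) with $\varrho=1/2$.

Thus the sequence is bounded, and it approaches the set of its cluster points. These are all targets. Applying (b) to late subpaths shows that the sequence is Cauchy.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, the sequence $(x^k,y^k)$ generated by F-ADMM from any starting point converges to a KKT point of \eqref{prob}.
\end{theorem}

\begin{proof}
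\emph{Case 1: $L=\infty$.} Here $e=v$ is obtained from $u$ by the stable function $1/((1-\zeta)B)$. So $\sum_k\|e^k\|^2<\infty$ by Theorem~\ref{descent}. From $\ip{h^k}{e^k}\ge0$ we get $\ip{w^{k-1}}{Ae^k}\ge-C(\|e^k\|^2+\|e^{k-1}\|^2)$, and hence
\[
\|w^k\|^2\le\|w^{k-1}\|^2+C(\|e^k\|^2+\|e^{k-1}\|^2).
\]
Thus $\|w^k\|$ converges, and $(y^k)$ has a cluster point $\bar y\in y^0+\range A$. By \eqref{opt} and the closedness of the graph of $\partial f$, the pair $(x^*,\bar y)$ is a KKT point. Repeating the argument with $y^*=\bar y$ shows that $y^k\to\bar y$.

\emph{Case 2: $L<\infty$ and $\mu>0$.} Let $d:=(1-\zeta)e$. The functions $H/B$, $AH/((1-\zeta)B)$ and $1/B$ are stable by Lemma~\ref{freq}, so
\begin{equation}\label{small}
\|d^k\|^2+\|Ae^k\|^2+\|v^k-v^{k-1}\|^2\le C\epsilon_k .
\end{equation}
Let $\hat w:=-\rho\chi Ae$, a sequence in $\range A$. Since $\chi-\gamma/(1-\zeta)$ is a polynomial, $\hat w^k-w^k\to0$. Also
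\[
h^k=A^T\hat w^k-(T_0e)^k=A^T\hat w^k-\mu e^k+o(1).
\]
By \eqref{cyc} we have $\|h^k\|_\Lambda^2\le\ip{h^k}{e^k}$. These facts give
\begin{equation}\label{dual}
\sigma\|\hat w^k\|\le\|Jh^k\|+\mu\|e^k\|+o(1),\qquad
\|h^k\|_\Lambda^2+\mu\|e^k\|^2\le o(1)\big(1+\|Jh^k\|+\|e^k\|\big).
\end{equation}
The second inequality forces $e^k\to0$ and $Jh^k\to0$. The first then gives $w^k\to0$.

\emph{Case 3: $L<\infty$ and $\mu=0$.} Relations \eqref{small} and \eqref{dual} still hold. If $(e^k)$ converges, they give $w^k\to0$ and $Ax^k\to b$, and the limit is a KKT point by \eqref{opt}. It therefore suffices to verify the hypothesis of Lemma~\ref{geom} with errors $C\epsilon_k$. Note that $M+M^T=2R\succ0$.

Now $h^k=A^T\hat w^k-Md^k$. Put $\ell_k:=F(e^k)-\ip{\hat w^k}{Ae^k}$. For $j,k\ge1$, inequality \eqref{interp} gives
\[
\ell_j-\ell_k+\ip{\hat w^j-\hat w^k}{Ae^j}+\ip{Md^k}{e^j-e^k}\ge\tfrac12\|h^j-h^k\|_\Lambda^2
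\ge\frac{\sigma^2}{4L_\theta}\|\hat w^j-\hat w^k\|^2-C(\epsilon_j+\epsilon_k).
\]
By Young's inequality and \eqref{small},
\begin{equation}\label{ell}
\ip{Md^k}{e^j-e^k}\ge\ell_k-\ell_j-C(\epsilon_j+\epsilon_k).
\end{equation}

We claim that
\begin{equation}\label{Vl}
V_k=B(1)\,\ell_k+O(\epsilon_k).
\end{equation}
Write $v^k=p^k-\Lambda A^T\hat w^k$ with $p^k=e^k+\Lambda Md^k$. The properties of $G$ in Lemma~\ref{freq} and \eqref{small} give $\|p^k\|_G^2=O(\epsilon_k)$ and
\[
\|v^k\|_G^2=\|A^T\hat w^k\|_\Lambda^2-2\ip{A^T\hat w^k}{p^k}+\|p^k\|_G^2=\|h^k\|_\Lambda^2-2\ip{\hat w^k}{Ae^k}+O(\epsilon_k).
\]
So $\Psi_k:=\Phi^k+\frac12\|v^k\|_G^2$ equals $\ell_k+O(\epsilon_k)$ for $k\ge1$. Applying \eqref{ell} to consecutive indices in both orders gives $|\Psi_k-\Psi_{k-1}|\le C\epsilon_k$ for $k\ge2$. This extends to all $k\in\mathbf Z$, because $\Psi_k=0$ for $k\le-2$. Since $\epsilon_{k-j}\le\beta^{-j}\epsilon_k$,
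\[
|\Psi_{k-j}-\Psi_k|+\|v^{k-j}-v^k\|^2\le Cj^2\beta^{-j}\epsilon_k .
\]
With $\bar v=(Bv)^k/B(1)$ we have
\[
V_k=\sum_jB_j\Psi_{k-j}-\tfrac12\sum_jB_j\|v^{k-j}-\bar v\|_G^2 .
\]
The last sum does not decrease if the mean $\bar v$ is replaced by $v^k$. As $B_j=O(\beta^{2j})$, \eqref{Vl} follows.

By convexity and \eqref{Vl}, $\ip{Md^k}{0-e^k}\ge\ell_k\ge-C\epsilon_k$. This is the hypothesis of Lemma~\ref{geom} for $p=0$.

Next fix $k$, and write $S_i=\sum_{l=k}^i\epsilon_l$. Theorem~\ref{descent}, \eqref{ell} and \eqref{Vl} give constants $C_1>\eta_1>0$ such that
\[
\ip{Md^k}{e^i-e^k}\ge2\eta_1S_i-C_1\epsilon_i-C_1\epsilon_k\qquad(i\ge k).
\]
Given $j\ge k$, let $i\ge j$ be the first index with $C_1\epsilon_i\le\eta_1S_i$. It exists because $\epsilon_i\to0$. For $j\le l<i$ we have $S_{l-1}\le(1-\eta_1/C_1)S_l$, and so
\[
\|e^i-e^j\|\le C\sum_{j<l\le i}\sqrt{S_l}\le C\sqrt{S_i}.
\]
Hence $\ip{Md^k}{e^j-e^k}\ge\eta_1S_i-C_1\epsilon_k-C\sqrt{\epsilon_kS_i}\ge-C\epsilon_k$, and Lemma~\ref{geom} applies.
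\end{proof}

\begin{corollary}\label{strong}
Let Assumption \ref{A1} hold, and let every $f_i$ be $\mu$-strongly convex with $\mu>0$. Then F-ADMM converges to a KKT point if $r(z)>\gamma c(z)^2/(4\mu)$ for all unit vectors $z\in\C^N$. This condition is implied by \eqref{old}. It is also implied by
\[
P+\frac\rho2D+\frac\mu2I\succ\frac{\gamma\rho}4A^TA+\frac{\gamma\rho^2}{4\mu}K^TK .
\]
\end{corollary}

\begin{proof}
Take $L=\infty$. By compactness, the condition implies \eqref{cond} for small $\theta$. The matrix inequality suffices because $|c(z)|\le\rho\|Kz\|$. Under \eqref{old}, put $p=\rho z^*Uz$. Then
\[
r(z)=z^*Pz-\re p+\frac\mu2+\frac{2-\gamma}4a(z)>\frac{|p-\mu|^2}{2\mu}\ge\frac{c(z)^2}{2\mu}\ge\frac{\gamma c(z)^2}{4\mu}.\qedhere
\]
\end{proof}

\section{The Regularization Threshold}\label{thr}

We now show that, to leading order, Assumption~\ref{A3} asks for no more regularization than is necessary.

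\subsection{Notation and Assumptions}

Fix $A$, $\I$, $\rho$, $\gamma$ and symmetric matrices $P_i^0$, and let
\[
P_i=\tau I+P_i^0 .
\]
The usual choices are $P_i^0=0$ and the linearizing choice $P_i^0=-\rho A_i^TA_i$. With $\Pi$ the orthogonal projector onto $\ker A$, define
\[
\kappa:=\|\Pi K\Pi\|=\max\{|\im z^*Uz|:z\in\C^N,\ Az=0,\ \|z\|\le1\}\le\|U\| .
\]

A problem of \emph{width} $q$ has variables $x_i\in\R^{N_i\times q}$ and data $b\in\R^{m\times q}$, with the Frobenius inner product and with $A_i$ and $P_i$ acting from the left. This is problem \eqref{prob} for the matrices $A_i\otimes I_q$. The constants $\kappa$, $\sigma$ and all operator norms are independent of $q$. Let $\mathcal C_q(\mu,L)$ be the class of problems of width $q$ that satisfy Assumptions \ref{A1} and \ref{A2}.

We call $A$ \emph{indecomposable} if the blocks cannot be divided into two nonempty groups whose ranges meet only at zero. If they can, then \eqref{prob} splits into two independent problems.

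\subsection{Matching Upper and Lower Bounds}

\begin{theorem}\label{sharp}
For each $\delta>0$ there is a $\tau_0$, depending only on $\delta$ and the data fixed above, such that the following holds for all $\tau\ge\tau_0$ and all $0\le\mu<L\le\infty$. Let
\[
\Theta:=\frac{\mu\tau}\gamma+\frac{\rho\sigma^2\tau^2}L .
\]
\begin{enumerate}
\item[(i)] If $\Theta\ge\rho^2\kappa^2/4+\delta$, then F-ADMM converges to a KKT point from every starting point, on every problem in $\mathcal C_q(\mu,L)$ and for every $q\ge1$.
\item[(ii)] If $\Theta\le\rho^2\kappa^2/4-\delta$ and $A$ is indecomposable, then $\mathcal C_{2N}(\mu,L)$ contains a quadratic problem on which the iterates are unbounded for almost every starting point.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
If $\mu>1$, replace it by $1$; for large $\tau$ the hypothesis is preserved. Choose $\theta\in(0,1-\gamma/2)$ with
\[
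\frac{\rho^2\kappa^2+\delta}{4(1-\theta)^3}<\frac{\rho^2\kappa^2}4+\frac\delta2 .
\]
For a unit vector $z$ we have $\|z-\Pi z\|\le C\sqrt{a(z)}$. Hence $|c(z)|\le\rho\kappa+C\sqrt{a(z)}$, and so $c(z)^2\le\rho^2\kappa^2+\delta+Ca(z)$.

Moreover $r(z)=\tau+O(1)$ and $L_\theta\le\max\{L,C\tau\}$. For large $\tau$, the hypothesis therefore survives the replacement of $L$ by $L_\theta$. The left side of \eqref{cond} is then at least
\[
\big(1-O(1/\tau)\big)\big(\rho^2\kappa^2/4+\delta+\theta\tau a(z)/\gamma\big),
\]
which exceeds the right side for large $\tau$. No constant depends on $\mu$, $L$ or $q$, and Theorem~\ref{main} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
Round each of the two terms of $\Theta$ up to a positive multiple of $\delta/3$. This shrinks the class and leaves finitely many cases. It is thus enough to fix $\mu_0,\nu_0>0$ with $\mu_0+\nu_0<\rho^2\kappa^2/4$, and to treat
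\[
t=1/\tau,\qquad\mu=\gamma\mu_0t,\qquad L=\rho\sigma^2/(\nu_0t^2)
\]
for all small $t>0$. We identify $\R^{N\times2N}$ with $\C^{N\times N}$. The forms $a$, $r$, $c$ are summed over columns, and a subscript $i$ denotes the $i$th block of rows. We will construct a trajectory $x^k=\zeta^{-k}z$ with $|\zeta|<1$.

\emph{Step 1: the ansatz.} Choose $E\in\C^{N\times(N-1)}$ of Frobenius norm one whose columns span the complex kernel of $A$, and such that
\[
c(E)=-2\lambda,\qquad\lambda>0,\qquad\lambda^2>\mu_0+\nu_0 .
\]
To obtain $E$, start from a unit kernel vector with $c=-\rho\kappa$, add small further columns, and normalize. Let $\bar y\in\range A$ be a real unit vector with $\|JA^T\bar y\|=\sigma$. Choose weights $\pi_1,\dots,\pi_n>0$ with sum one and
\begin{equation}\label{weights}
\pi_i(\lambda^2-\mu_0)>\nu_0\|A_i^T\bar y\|^2/\sigma^2\qquad(i\in\I).
\end{equation}
This is possible because the right sides sum to $\nu_0$.

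Write $\zeta=1-t\xi$, with $\xi$ near $\xi_0:=\ii\gamma\lambda$. The functions $\hat\chi:=1/(t\chi)$ and $T_0$ extend smoothly to a neighborhood of $(t,\xi)=(0,\xi_0)$, with $\hat\chi=\xi/\gamma+O(t)$ and $T_0=\xi I+O(t)$. Our unknowns are a real number $p$ near $\gamma$ and a matrix $X\in\C^{m\times(N-1)}$ with columns in the complex range of $A$. With $A^+$ the pseudoinverse, set
\[
Y:=\big[X,\ \sqrt{\rho p/t}\;\bar y\big],\qquad z:=[E,\,0]-\frac{t\hat\chi}\rho A^+Y,\qquad h:=-Tz=A^TY-T_0z .
\]

\emph{Step 2: balancing the blocks.} Let $\Gamma_i:=\tr(z_i^*h_i)$. The square root enters $\Gamma_i$ only through its square, multiplied by $t$. So $\Gamma_i$ extends to a smooth function of $(X,p,t,\xi)$ across $t=0$. At $(t,\xi)=(0,\xi_0)$,
\begin{equation}\label{base}
\Gamma_i=\tr\big((A_iE_i)^*X\big)+\ii\lambda\big(p\,m_i-\gamma\|E_i\|^2\big),\qquad m_i:=\ip{A_i(A^+\bar y)_i}{\bar y},\quad\sum_im_i=1 .
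\end{equation}

We claim that $X\mapsto(\tr((A_iE_i)^*X))_i$ maps onto the vectors in $\C^n$ with sum zero. The sum is zero because $AE=0$. For surjectivity, we must show that $\sum_ig_iA_iE_i=0$ forces the scalars $g_i$ to be equal. That relation says that $\mathrm{diag}(g_iI)$ maps $\ker A$ into itself. If the $g_i$ were not all equal, some polynomial in this matrix would be the projector onto a nonempty proper group of blocks, and it too would preserve $\ker A$. The ranges of that group and of its complement would then meet only at zero, contrary to indecomposability.

Hence \eqref{base} is a real-affine map of $(X,p)$ onto $\mathcal E:=\{g\in\C^n:\re\sum_ig_i=0\}$, and its zeros have $p=\gamma$. The map $(\Gamma_i-\pi_i\re\sum_j\Gamma_j)_i$ always takes values in $\mathcal E$, and it agrees with \eqref{base} at $(0,\xi_0)$. By the implicit function theorem, there are continuous functions $X(t,\xi)$ and $p(t,\xi)$ near $(0,\xi_0)$, with $p(0,\xi_0)=\gamma$, for which
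\[
\Gamma_i=\pi_i\Gamma\quad\text{for all }i,\qquad\text{where }\Gamma:=-\tr(z^*Tz)\text{ is real}.
\]

\emph{Step 3: the curvature of each block.} Take $\zeta$ on the unit circle with $s=\ii\gamma\lambda t$, so that $\xi\to\xi_0$ as $t\to0$. Then $z\to[E,0]$ and $a(z)/t=t|\hat\chi|^2\|Y\|^2/\rho\to\gamma\lambda^2$. The real part of \eqref{form} gives
\[
\frac\Gamma t=-\gamma\mu_0\|z\|^2-\frac{a(z)}t-\gamma\lambda\,c(z)\ \longrightarrow\ \gamma(\lambda^2-\mu_0)>0 .
\]
Also $t\|h_i\|^2\to\gamma\rho\|A_i^T\bar y\|^2$. By \eqref{weights}, for all small $t>0$,
\begin{equation}\label{curv}
\Gamma_i>0\quad(1\le i\le n),\qquad\mu+\|h_i\|^2/\Gamma_i<L\quad(i\in\I).
\end{equation}
Fix such a $t$ and increase $\re\xi$ slightly. Then $|\zeta|<1$, and \eqref{curv} persists by continuity.

\emph{Step 4: the problem.} Let $b=0$ and
\[
f_i(x_i):=\frac\mu2\|x_i\|^2+\frac{|\tr(h_i^*x_i)|^2}{2\Gamma_i}.
\]
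The origin is a KKT point, and by \eqref{curv} the problem lies in $\mathcal C_{2N}(\mu,L)$. The gradient of $f$ is complex linear. Since $\Gamma_i$ is real, $\nabla f(z)=\mu z+h=(\mu I-T)z$. By \eqref{T}, the sequence
\[
x^k=\zeta^{-k}z,\qquad y^k=-\frac{\gamma\rho}{1-\zeta}Ax^k
\]
satisfies \eqref{opt} and the dual update. The subproblems are strongly convex, so this is an F-ADMM trajectory, and it is unbounded. The iteration is linear, so the starting points with bounded trajectories form a proper subspace.
\end{proof}

\subsection{Some Special Cases}

Let $A$ be indecomposable with $\kappa>0$. Let $\tau^*(\mu,L)$ be the least value beyond which F-ADMM converges on all of the classes $\mathcal C_q(\mu,L)$. Solving $\Theta=\rho^2\kappa^2/4$ for $\tau$, we see from Theorem~\ref{sharp} that
\[
\tau^*(\mu,L)\sim\frac{\gamma\rho^2\kappa^2}{2\big(\mu+\sqrt{\mu^2+\gamma^2\rho^3\kappa^2\sigma^2/L}\,\big)}\qquad\text{as }\mu+\frac1L\downarrow0 .
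\]
In particular,
\[
\tau^*(\mu,\infty)\sim\frac{\gamma\rho^2\kappa^2}{4\mu},\qquad\tau^*(0,L)\sim\frac{\kappa\sqrt{\rho L}}{2\sigma}.
\]
A shorter dual step lowers the first threshold proportionally, but has no leading-order effect on the second.

\begin{example}
For the exchange constraint $x_1+\dots+x_n=b$ with $n\ge3$, take $A=[1,\dots,1]$ and $\I=\{1,\dots,n\}$, so that $\sigma^2=n$. For each $n$th root of unity $g\ne1$, the vector $(g^j)_j$ is an eigenvector of $\Pi U\Pi$ with eigenvalue $g/(1-g)$. These vectors form an orthogonal basis of the kernel, so $\kappa=\frac12\cot(\pi/n)$.

For $n=3$ and $\gamma=1$ we get $\tau^*(\mu,\infty)\sim\rho^2/(48\mu)$. Here $\|U\|^2=(3+\sqrt5)/2$, so \eqref{old} requires about $1.31\rho^2/\mu$, which is more than sixty times as much. For $\mu=0$, where \eqref{old} does not apply, $\tau^*(0,L)\sim\sqrt{\rho L}/12$.
\end{example}

\begin{remark}
The hybrid method H-ADMM of \cite{RT} is F-ADMM applied to groups of blocks with constraint matrices $\mathcal A_i$. With the blockwise choice $P_j=\tau I-\rho A_j^TA_j$, the regularization matrix of the $i$th group is $\tau I-\rho\mathcal A_i^T\mathcal A_i$. Theorems~\ref{main} and~\ref{sharp} therefore cover H-ADMM, with all quantities defined for the grouped problem.
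\end{remark}

\section{Conclusion}

F-ADMM converges for any penalty parameter and any dual step in $(0,2)$ if strong convexity and smoothness together outweigh the skew-symmetric part of the Gauss-Seidel coupling. Either property alone is enough when the regularization is large. In that regime only the skew-symmetric part on $\ker A$ matters, and the condition is optimal, including its constants. The optimality statement is asymptotic in $\tau$ and uses variables with $2N$ columns. We have not determined the exact convergence region for small $\tau$ or for fewer columns.

\end{document}
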